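\documentclass[letterpaper, 10 pt]{ieeeconf}

\usepackage{amsfonts,amsmath,amssymb,cite}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\def\rbb{\mathbb{R}}
\def\eps{\varepsilon}
\def\E{\mathcal{E}}
\def\I{\mathcal{I}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\title{\LARGE \bf Sharp Tracking Limits for Linear Direct Coupling Quantum Observers of an Oscillatory Plant with an Uncertain Averaging Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle
\thispagestyle{empty}
\pagestyle{empty}

\begin{abstract}
Petersen showed that a moving average of the output of a direct coupled quantum observer can approximate a plant signal of frequency $\omega_p$. We determine how far this can be improved by closed linear observers with any finite number of modes, all of frequency at most $\Omega$. If the averaging time is exact, one mode gives zero error. If it has a fixed relative tolerance $\eta\in(0,1/2]$, the least worst case error of an observer coupled through the plant output is asymptotic to $\sqrt{(1+\eta^2)\omega_p/((1-\eta^2)\Omega)}$ as $\Omega\to\infty$. This improves on the best tuning of Petersen's observer by the factor $2/\sqrt{1+\eta^2}$. We also find the asymptotic error for all shrinking tolerances $\eta\gg\omega_p/\Omega$, and the threshold below which Petersen's observer is asymptotically optimal. For a fixed tolerance, no linear coupling improves the order $\Omega^{-1/2}$ without exponential instability.
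\end{abstract}

\section{Introduction}

A coherent quantum observer is a quantum system which estimates variables of a quantum plant through an interaction involving no measurement. The interaction may be carried by a field, as in \cite{MHJ15}, or by a coupling Hamiltonian, as in \cite{P14,P15,PH16}. In the second case the plant and the observer can form a closed system. The observer transient then never decays, and in \cite{P14,P15} a constant plant variable is recovered from a long term time average. The papers \cite{VP16,VP18} give first order optimality conditions for direct coupled observers under a discounted mean square cost.

The work closest to ours is \cite{P17}, where Petersen considers a plant output oscillating at a frequency $\omega_p$. A single mode observer is coupled to this output without disturbing it, and the observer output is averaged over a moving window of length $T$. The error tends to zero for a short window and a high observer frequency. No rate or lower bound is stated in \cite{P17}, and we know of no later one for this problem.

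The error in \cite{P17} has two sources. The window delays the signal, which contributes about $\omega_pT/2$. It also passes part of a transient of frequency $\Omega$, which contributes up to $2/(\Omega T)$. Balancing these gives $2\sqrt{\omega_p/\Omega}$. Both contributions can be removed completely, by placing the transient at a zero of the window and adding phase lead. This uses familiar ideas from input shaping \cite{Sm57,SS90} and finite time observers \cite{EK02}. However, it requires the window to be matched exactly to the observer, which the high gain argument of \cite{P17} does not. We therefore ask what can be achieved when $T$ is known only to a relative tolerance $\eta\le1/2$.

Our main result answers this question for observers which have the coupling structure of \cite{P17}, any finite number of modes, and frequencies at most $\Omega$. It gives the asymptotically exact minimax error whenever $\eta\Omega/\omega_p\to\infty$. The answer depends on $\kappa=\eta^2\Omega/\omega_p$. For $\kappa\le\sqrt3/4$, the optimal error is asymptotic to $\eta$, and the observer of \cite{P17} attains it. For larger $\kappa$, additional modes give a strict improvement. For a fixed tolerance, the best possible improvement is the factor $2/\sqrt{1+\eta^2}$.

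We also allow arbitrary linear couplings, including those which disturb the plant, provided that the coupled system has no exponentially growing solutions. The error relative to the undisturbed plant output is then of order $\sqrt{\eta\omega_p/\Omega}$ in the same limit. The sharp constant is $1/\sqrt2$ if also $\eta\to0$.

The lower bounds rest on recurrence: a finite closed system keeps returning to the initial instant, at which the observer carries no information about the plant. We combine this with a localized form of the Nikolskii--Stechkin--Boas refinement of Bernstein's inequality; see \cite[Ch.~11]{Boas}. The matching observers concentrate their transient into short pulses. They are reduced to finitely many modes by a variant of Levitan's periodization; see \cite{Ach}. We prove both tools in the forms needed.

\section{Quantum Systems}

A closed linear quantum system has a vector of observables $x$ with $[x_j,x_k]=2i\Theta_{jk}$, where
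\[
\Theta=\diag(J,\ldots,J),\quad J=\begin{bmatrix}0&1\\-1&0\end{bmatrix}.
\]
A Hamiltonian $\frac12x^TRx$, with $R$ real and symmetric, gives the dynamics $\dot x=2\Theta Rx$; e.g., see \cite{JNP}. We choose the unit of time so that $\omega_p=1$. Thus, from now on $\Omega>1$ stands for $\Omega/\omega_p$.

\noindent{\bf Quantum Plant}

We use the two mode plant of \cite{P17}, for which
\[
x_p=\begin{bmatrix}x_{p1}\\x_{p2}\end{bmatrix},\quad
R_p=\frac12\begin{bmatrix}0&-J\\J&0\end{bmatrix}.
\]
Its output is $z_p=C_px_p=C_{p1}x_{p1}$, with $C_{p1}$ normalized to be a unit row vector. Let $\tilde z_p=C_{p1}x_{p2}$ and $\bar z_p=[z_p\ \tilde z_p]^T=\bar Cx_p$. For the uncoupled plant, $\dot{\bar z}_p=J\bar z_p$, so
\begin{equation}\label{free}
z_p(t)=z_p(0)\cos t+\tilde z_p(0)\sin t .
\end{equation}
Also, $\bar C\Theta\bar C^T=0$, so $\bar z_p$ is a quantum-mechanics-free subsystem in the sense of \cite{TC12}.

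\noindent{\bf Quantum Observer}

An observer has finitely many modes, variables $x_o$ and a scalar output $z_o=C_ox_o$. The augmented system has
\[
R_a=\begin{bmatrix}R_p&R_c\\R_c^T&R_o\end{bmatrix},\quad A_a=2\Theta R_a .
\]
We say that the observer has \emph{bandwidth} $\Omega$ if all eigenvalues of $A_a$ lie in $i[-\Omega,\Omega]$. Jordan blocks are allowed. The spectrum of $A_a$ is symmetric about the imaginary axis, so every augmented system without exponential growth has a finite bandwidth.

If $R_c=\bar C^TB^T$, then with $A_o=2\Theta R_o$,
\begin{equation}\label{cascade}
\dot{\bar z}_p=J\bar z_p,\quad \dot x_o=A_ox_o+2\Theta B\bar z_p .
\end{equation}
In this case (\ref{free}) is undisturbed, and the eigenvalues of $A_a$ are $\pm i$ and those of $A_o$. We call the observer \emph{output coupled} if $R_o>0$ and $R_c=C_p^T\beta^T$ for a vector $\beta$. This is the structure assumed in \cite{P17}, where there is one mode and
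\begin{equation}\label{petersen}
R_o=\begin{bmatrix}\mu+\frac12&0\\0&\frac12\end{bmatrix},\
\beta=\begin{bmatrix}-\mu\\0\end{bmatrix},\ C_o=[1\ 0].
\end{equation}
Here $\mu>0$, and the observer frequency is $\sqrt{2\mu+1}$.

\noindent{\bf Tracking Error}

The coefficients of $z_p(0)$ and $\tilde z_p(0)$ in $z_o(t)$ are
\[
[k_1(t)\ k_2(t)]=[0\ C_o]\,e^{A_at}\,[\bar C\ 0]^T .
\]
We call $k=k_1+ik_2$ the \emph{response} of the observer. It satisfies $k(0)=0$. The corresponding function for the signal (\ref{free}) is $e^{it}$. Write
\[
M_Tf(t)=\frac1T\int_{t-T}^tf(\tau)d\tau,\quad
\phi(x)=\frac{1-e^{-ix}}{ix},
\]
so that $M_Te^{i\lambda t}=\phi(\lambda T)e^{i\lambda t}$. Note that $|\phi'|\le\frac12$ and $\phi(x)=1-ix/2+O(x^2)$.

The designer chooses the observer and a nominal averaging time $T_0>0$. The actual averaging time is an unknown constant in
\[
\I=[T_0-\delta,T_0+\delta],\quad \delta=\eta T_0,\quad 0<\eta\le\tfrac12 .
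\]
By rescaling time, this is equivalent to using the window $T_0$ when $R_a$ is multiplied by an unknown factor in $[1-\eta,1+\eta]$. The \emph{tracking error} is
\begin{equation}\label{err}
\eps=\sup_{T\in\I}\ \sup_{t\ge T}\,|M_Tk(t)-e^{it}| .
\end{equation}
It is the worst bias of the averaged estimate when the mean of $\bar z_p(0)$ has unit length and the other initial variables have zero mean. We denote the infimum of $\eps$ over $T_0$ and over observers of bandwidth $\Omega$ by
\begin{itemize}
\item $\E_s(\eta,\Omega)$ for the single mode observers (\ref{petersen});
\item $\E_o(\eta,\Omega)$ for all output coupled observers;
\item $\E_a(\eta,\Omega)$ for arbitrary $R_o$, $R_c$ and $C_o$.
\end{itemize}

The last two infima are unchanged if (\ref{err}) is replaced by the Euclidean norm of the coefficients of \emph{all} initial variables, at least as far as every bound proved below is concerned. Indeed, this replacement can only increase the error. On the other hand, all observers which we construct satisfy (\ref{cascade}) with $R_o>0$. Replacing $(B,C_o)$ by $(rB,C_o/r)$ preserves their response and bandwidth, and divides the bounded coefficients of $x_o(0)$ by $r$. No bound is imposed on the coupling strength.

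To describe the optimal error, let $\sigma(0)=1$ and
\[
\sigma(u)=\frac{\sin(\min\{u,\pi/2\})}{u},\quad u>0 .
\]
This function decreases continuously to zero. Define
\begin{align}
\Phi(\kappa)^2&=\inf_{u\ge0}\Big\{\sigma(u)^2+\frac{u^2(2-\sigma(u))^2}{16\kappa^2}\Big\},\label{Phi}\\
\Gamma&=\eta\,\Phi(\kappa)\sqrt{\frac{1+\eta^2}{1-\eta^2}},\quad \kappa=\eta^2\Omega .\label{Gamma}
\end{align}
The function $\Phi$ is nonincreasing and $\kappa\Phi(\kappa)$ is nondecreasing, so $\Phi$ is continuous. The choices $u=0$ and $u=\sqrt{2\kappa}$ give $\Phi\le\min\{1,\kappa^{-1/2}\}$. For large $\kappa$, only those $u$ with $\sigma(u)=1/u\le\kappa^{-1/2}$ matter. For these, the expression in braces is at least $(2-\sigma(u))/(2\kappa)$. Finally, that expression is always at least
\[
1+u^2\Big(\frac1{16\kappa^2}-\frac13\Big),
\]
with equality up to $O(u^4)$ as $u\to0$. This gives the following lemma.

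\begin{lemma}\label{LPhi}
The function $\Phi$ is continuous, $\Phi(\kappa)\le\min\{1,\kappa^{-1/2}\}$, and $\Phi(\kappa)\sim\kappa^{-1/2}$ as $\kappa\to\infty$. Moreover, $\Phi(\kappa)=1$ if and only if $\kappa\le\sqrt3/4$.
\end{lemma}

Unless stated otherwise, asymptotic notation below refers to an arbitrary sequence of pairs $(\eta,\Omega)$ with
\begin{equation}\label{regime}
0<\eta\le\tfrac12,\quad \eta\Omega\to\infty ,
\end{equation}
and is uniform in $T\in\I$ and in the indicated range of $t$. By passing to subsequences, we may assume in the proofs that $\kappa\to\kappa_0\in[0,\infty]$. If $\kappa_0<\infty$, then $\eta\to0$.

We will also use an elementary fact. If two positive numbers $x$ have ratio $r\ge1$, the larger of the two values of $x+1/x$ is at least $r^{1/2}+r^{-1/2}$. Applying this at the endpoints of $\I$, and using convexity, gives
\begin{align}
\min_{T_0}\max_{T\in\I}\Big\{\frac{T^2}4+\frac1{\Omega^2T^2}\Big\}&=\frac{1+\eta^2}{(1-\eta^2)\Omega},\label{mm1}\\
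\min_{T_0}\max_{T\in\I}\Big\{\frac{T}2+\frac2{\Omega T}\Big\}&=\frac{2}{\sqrt{(1-\eta^2)\Omega}} .\label{mm2}
\end{align}
The minimizers satisfy $(1-\eta^2)\Omega T_0^2=2$ and $4$, respectively.

\section{Lower Bounds on the Tracking Error}

\noindent{\bf Recurrence and Interpolation}

By a trigonometric polynomial we mean a finite sum $\sum c_\lambda e^{i\lambda t}$ with arbitrary real frequencies. Consider an observer of bandwidth $\Omega$ with $\eps<\infty$. Its response is a finite sum $\sum q_\lambda(t)e^{i\lambda t}$ with polynomials $q_\lambda$ and $|\lambda|\le\Omega$. Since $\eta>0$, there is a $T\in\I$ for which none of the numbers $\phi(\lambda T)$ vanishes. Then $M_T$ preserves the degree of each $q_\lambda$. As $M_Tk$ is bounded on a half line, each $q_\lambda$ is constant.

By Dirichlet's approximation theorem, there are times $\tau_j\to\infty$ at which $e^{i\tau_j}$ and all the $e^{i\lambda\tau_j}$ tend to one. Evaluating the error at $t+\tau_j$ and letting $j\to\infty$, we obtain the following lemma.

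\begin{lemma}\label{Lrec}
If an observer has bandwidth $\Omega$ and $\eps<\infty$, then $k$ is a trigonometric polynomial with frequencies in $[-\Omega,\Omega]$, and
\begin{equation}\label{all}
|M_Tk(t)-e^{it}|\le\eps\quad\mbox{for all }t\in\rbb,\ T\in\I .
\end{equation}
\end{lemma}

The same argument shows that discarding an initial time interval in (\ref{err}) does not reduce $\eps$.

Next, let $0<\gamma\le\pi/(2\Omega)$ and $t_n=n\pi/\Omega$. The function $m(\lambda)=\lambda/(2\sin\lambda\gamma)$ is even, positive and convex on $[-\Omega,\Omega]$. Expand it there as $\sum_nc_ne^{i\lambda t_n}$. Then $c_0>0$, and for $n\ne0$ two integrations by parts give
\[
(-1)^nc_n=\frac1{\Omega t_n^2}\int_0^\Omega m''(\Omega-x)(1-\cos t_nx)dx .
\]
This lies between $0$ and $2\Omega m'(\Omega)/(\pi n)^2$, and
\[
\Omega m'(\Omega)=m(\Omega)(1-\Omega\gamma\cot\Omega\gamma)\le m(\Omega).
\]
Setting $\lambda=\Omega$ shows that $\sum|c_n|=m(\Omega)$. The integral of $e^{i\lambda\tau}$ over $[t_n-\gamma,t_n+\gamma]$ is $e^{i\lambda t_n}/m(\lambda)$. Hence, with $p_n=|c_n|/m(\Omega)$, we obtain the following formula.

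\begin{lemma}\label{Lint}
Let $0<\gamma\le\pi/(2\Omega)$. There are $p_n\ge0$, with $\sum_np_n=1$ and $p_n\le n^{-2}$ for $n\neq0$, such that
\[
f(0)=\frac{\Omega}{2\sin\Omega\gamma}\sum_{n\in\mathbb Z}(-1)^np_n\int_{t_n-\gamma}^{t_n+\gamma}f(\tau)d\tau
\]
for all trigonometric polynomials $f$ with frequencies in $[-\Omega,\Omega]$.
\end{lemma}

\noindent{\bf Arbitrary Coupling}

Suppose that $\eps<1$, and let $c$ be the coefficient of $e^{it}$ in $k$. A coefficient of a trigonometric polynomial is bounded by its supremum norm, so $|c\phi(T)-1|\le\eps$ on $\I$. Thus $c\phi(T)$ has no zero on $\I$, and its argument stays within $\pm\arcsin\eps$. Since $\phi(T)=e^{-iT/2}\sin(T/2)/(T/2)$, this argument changes by $\delta$ across $\I$. Hence $\delta\le2\arcsin\eps$.

Now take $t=s+T_0$ and $T=T_0\pm\gamma$ in (\ref{all}), multiply by $T$, and subtract. For all real $s$ and $0\le\gamma\le\delta$,
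\begin{equation}\label{slice}
\Big|\int_{s-\gamma}^{s+\gamma}k(\tau)d\tau-2\gamma e^{i(s+T_0)}\Big|\le2\eps T_0 .
\end{equation}
Let $\gamma_0=\min\{\delta,\pi/(2\Omega)\}$ and
\[
f(\tau)=k(\tau)-\frac{\gamma_0}{\sin\gamma_0}e^{i(\tau+T_0)} .
\]
By (\ref{slice}), the integral of $f$ over any interval of length $2\gamma_0$ has modulus at most $2\eps T_0$. Also, $|f(0)|\ge1$ because $k(0)=0$. Lemma \ref{Lint} now gives the second part of the following lemma.

\begin{lemma}\label{Lany}
Every observer of bandwidth $\Omega$ with $\eps<1$ satisfies
\[
\delta\le2\arcsin\eps,\quad
\eps\ge\frac{\sin\Omega\gamma_0}{\Omega T_0}=\eta\,\sigma(\Omega\delta).
\]
\end{lemma}

\noindent{\bf Output Coupling}

For an output coupled observer, (\ref{cascade}) gives
\[
k(t)=\int_0^t\zeta(\tau)e^{i(t-\tau)}d\tau,\quad \zeta(t)=2C_oe^{A_ot}\Theta\beta .
\]
Thus $k'=ik+\zeta$ with $\zeta$ real. Writing $y=k_2$, we obtain
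\begin{equation}\label{y}
k=y'+iy,\quad y(0)=y'(0)=0,\quad \zeta=y''+y .
\end{equation}
Let $w(t)=\sin t-y(t)$, so that $w(0)=0$ and $w'(0)=1$. With $D_Tw(t)=(w(t)-w(t-T))/T$,
\begin{equation}\label{split}
M_Tk-e^{it}=(\phi(T)-1)e^{it}-D_Tw-iM_Tw .
\end{equation}

We will show that $\eps\ge(1-o(1))\Gamma$ under (\ref{regime}). It suffices to consider a sequence of observers with $\eps\le\Gamma$. By Lemma \ref{LPhi},
\begin{equation}\label{apriori}
\eps=O(\Omega^{-1/2}),\quad \eps/\eta\le1+o(1),
\end{equation}
and $\eps/\eta\to0$ if $\kappa_0=\infty$.

\emph{Step 1: the window is short.}
Let $v(s)=y(s)-\sin(s+T_0)$. Since $2(\gamma-\sin\gamma)\le\gamma^3/3$, (\ref{slice}) implies
\[
\Big|\int_{s-\gamma}^{s+\gamma}(v'+iv)d\tau\Big|\le2\eps_1T_0,\quad 0\le\gamma\le\delta,
\]
where $\eps_1=\eps+\eta\delta^2/6$. By Lemma \ref{Lany}, $\eps_1\sim\eps$. The real part shows that $v$ changes by at most $2\eps_1T_0$ over any distance up to $2\delta$. Therefore
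\begin{equation}\label{vlip}
|v(s)-v(s')|\le\eps_1|s-s'|/\eta+2\eps_1T_0 .
\end{equation}
The imaginary part bounds the mean of $v$ over $[s-\delta,s+\delta]$ by $\eps_1/\eta$ in modulus. Hence $|v|\le\eps_1/\eta+2\eps_1T_0$ everywhere.

The real part of (\ref{all}) at $t=0$ gives
\[
v(-T_0)=y(-T_0)\le-(1-\eps)T_0 .
\]
Together with the bound on $|v|$ and (\ref{apriori}), this gives $T_0\le1+o(1)$. Also, $v(0)=-\sin T_0$, so $v\le-\sin T_0+\eps T_0$ at both ends of $[-T_0,0]$. Applying (\ref{vlip}) from the nearer end,
\[
M_{T_0}v(0)\le-\sin T_0+T_0/4+o(T_0).
\]
On the other hand, the imaginary part of (\ref{all}) at $t=0$ gives
\[
M_{T_0}v(0)\ge-\eps-\frac{1-\cos T_0}{T_0}\ge-\eps-\frac{T_0}2 .
\]
Thus $\eps\ge(\sin1-\frac34-o(1))T_0$, and eventually
\begin{equation}\label{short}
T_0\le12\eps .
\end{equation}

\emph{Step 2: only part of the delay can be cancelled.}
Let $d_T(t)=M_Ty(t)-\sin t$. The left side of (\ref{split}) is $d_T'+id_T$, so $d_T^2+(d_T')^2\le\eps^2$. Define
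\[
a(T)=|d_T(0)|,\quad b(T)=\sqrt{\eps^2-a(T)^2},
\]
and let $\bar b=\max_{\I}b$. Put $L=\Omega^{-1/4}$, so that $L\to0$ and $T_0=o(L)$.

For $|t|\le2L$ we have $|d_T(t)|\ge a(T)-2L\eps$, and hence $|d_T'(t)|\le b(T)+o(\eps)$. For these $t$, the real part of $(\phi(T)-1)e^{it}$ is $O(T_0L)=o(\eps)$. It follows from (\ref{split}) and (\ref{short}) that
\begin{equation}\label{Dw}
|D_Tw(t)|\le\begin{cases}b(T)+o(\eps),&|t|\le2L,\\O(\eps),&t\in\rbb,\end{cases}
\end{equation}
and that
\begin{equation}\label{aT}
a(T)=|T/2+M_Tw(0)|+o(\eps).
\end{equation}
If $T\pm\gamma\in\I$ and $t=s+T$, then
\begin{multline}\label{diff}
w(s+\gamma)-w(s-\gamma)\\
=(T+\gamma)D_{T+\gamma}w(t)-(T-\gamma)D_{T-\gamma}w(t).
\end{multline}
Take $T=T_0$ and add increments as in (\ref{vlip}). Using (\ref{Dw}) and (\ref{apriori}), we obtain for $s,s'\in[-2T_0,0]$
\begin{equation}\label{wlip}
|w(s)-w(s')|\le\bar b\,|s-s'|/\eta+o(T_0).
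\end{equation}
Now $w(0)=0$ and $w(-T)=-TD_Tw(0)=o(T_0)$. Applying (\ref{wlip}) from the nearer end of $[-T,0]$ gives $|M_Tw(0)|\le\bar bT/(4\eta)+o(T_0)$. Therefore
\begin{equation}\label{alow}
a(T)\ge\frac T4\Big(2-\frac{\bar b}\eta\Big)-o(\eps).
\end{equation}
Furthermore, (\ref{wlip}) gives $w=O(T_0)$ on $[-2T_0,0]$, so the derivative of $M_Tw(0)$ with respect to $T$ is $O(1)$. By (\ref{aT}) and (\ref{short}), changing $T$ by $o(T_0)$ changes $a(T)$, and hence $b(T)$, by only $o(\eps)$.

\emph{Step 3: the transient is present at the same time.}
Lemma \ref{Lany} gives $\eps\ge2\gamma_0/(\pi T_0)$, so $\gamma_0=o(T_0)$. Let $T\pm\gamma_0\in\I$. By (\ref{Dw}), (\ref{diff}) and the last observation in Step 2,
\[
|w(s+\gamma_0)-w(s-\gamma_0)|\le2T(b(T)+o(\eps))
\]
for $|s|\le L$. For all other $s$, the left side is $O(\eps T)$.

Apply Lemma \ref{Lint} to $f=w'$, for which $f(0)=1$. The indices with $|t_n|>L$ have total weight $O(1/(\Omega L))=o(1)$. Hence
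\begin{equation}\label{blow}
b(T)\ge\frac{\sin\Omega\gamma_0}{\Omega T}-o(\eps).
\end{equation}
Every point of $\I$ is within $\gamma_0$ of such a $T$, and both sides change by $o(\eps)$ over this distance. So (\ref{blow}) holds throughout $\I$.

\emph{Step 4: optimization.}
First let $\kappa_0=\infty$. Then $\bar b/\eta\to0$. Also, Lemma \ref{Lany} gives $\sigma(\Omega\delta)\to0$, so eventually $\Omega\gamma_0=\pi/2$. Since $\eps^2=a(T)^2+b(T)^2$, (\ref{alow}) and (\ref{blow}) give
\[
(1+o(1))\eps^2\ge\frac{T^2}4+\frac1{\Omega^2T^2},\quad T\in\I .
\]
By (\ref{mm1}) and Lemma \ref{LPhi}, $\eps\ge(1-o(1))\Gamma$.

Now let $\kappa_0<\infty$. Then $\eta\to0$, so $\bar b=b(T_0)+o(\eps)$. By (\ref{short}),
\[
\Omega\delta=\kappa T_0/\eta\le(12+o(1))\kappa .
\]
Along a subsequence, $\Omega\delta\to u_0$ and $b(T_0)/\eta\to b_0$. By (\ref{blow}) and (\ref{apriori}), $\sigma(u_0)\le b_0\le1$. If $\kappa_0=0$, then $u_0=0$ and $b_0=1$, so $\eps\ge(1-o(1))\eta$, as required. Otherwise, choose $u_1\le u_0$ with $\sigma(u_1)=b_0$. Then (\ref{alow}) gives
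\[
\liminf\frac{\eps^2}{\eta^2}\ge b_0^2+\frac{u_0^2(2-b_0)^2}{16\kappa_0^2}\ge\Phi(\kappa_0)^2,
\]
where the last inequality follows by taking $u=u_1$ in (\ref{Phi}). We have proved the following lemma.

\begin{lemma}\label{Llow}
Under (\ref{regime}), $\E_o\ge(1-o(1))\Gamma$.
\end{lemma}

\section{Constructing the Optimal Direct Coupling Observers}

\noindent{\bf Realizing a Given Response}

Let $y$ be a real trigonometric polynomial with frequencies in $[-\Omega,\Omega]\setminus\{0\}$ and $y(0)=y'(0)=0$. Write
\[
y''+y=\sum_j(a_j\cos\lambda_jt+b_j\sin\lambda_jt),\quad\lambda_j>0 .
\]
Take one mode for each $j$, with
\begin{equation}\label{real1}
R_{oj}=\tfrac{\lambda_j}2I,\quad 2J\beta_j=[a_j\ b_j]^T,\quad C_{oj}=[1\ 0],
\end{equation}
and add the outputs. By (\ref{y}), this output coupled observer has response $y'+iy$.

Similarly, let $k$ be a complex trigonometric polynomial with frequencies in the same set and $k(0)=0$. Then $k=\sum c_\lambda(e^{i\lambda t}-e^{it})$. For each $\lambda$, let $\Pi=\diag(1,{\rm sgn}\,\lambda)$ and take a mode of the form (\ref{cascade}) with
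\begin{gather*}
R_o=\tfrac{|\lambda|}2I,\quad 2JB=\Pi J-|\lambda|J\Pi,\\
C_o=-[\re c_\lambda\ \ \im c_\lambda]\,\Pi .
\end{gather*}
The vector $x_o-\Pi\bar z_p$ evolves under $|\lambda|J$. Hence the coefficient of $\bar z_p(0)$ in $x_o(t)$ is $\Pi(e^{Jt}-e^{\lambda Jt})$, and the mode contributes $c_\lambda(e^{i\lambda t}-e^{it})$ to the response.

It is easier to design within a larger class. Call a function \emph{band limited} if it is smooth and bounded, and its distributional Fourier transform has compact support in $(-\Omega,\Omega)$. The derivative of such a function is also band limited. Let
\[
\chi(x)=\Big(\frac{\sin\pi x}{\pi x}\Big)^2 .
\]
This function has spectrum in $[-2\pi,2\pi]$ and double zeros at the nonzero integers. Also, $\sum_n\chi(x-n)=1$, and $\sum_n|\chi'(x-n)|$ is bounded.

For a band limited $k$ with $k(0)=0$, and an odd multiple $S$ of $\pi$, put
\[
k_S(t)=\sum_{n\in\mathbb Z}(-1)^n\chi(t/S-n)\,k(t-nS).
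\]
Then $k_S(0)=0$ and $k_S(t+S)=-k_S(t)$. The Fourier coefficients of $k_S$ are, up to a constant, samples of the Fourier transform of $\chi(t/S)k(t)$ at odd multiples of $\pi/S$. So for large $S$, $k_S$ is a trigonometric polynomial with frequencies in $[-\Omega,\Omega]\setminus\{0\}$. Since $(-1)^ne^{i(t-nS)}=e^{it}$,
\begin{multline*}
M_Tk_S(t)-e^{it}=\sum_n(-1)^n\chi(t/S-n)\\
\times\big(M_Tk(t-nS)-e^{i(t-nS)}\big)+O(1/S)
\end{multline*}
as $S\to\infty$, uniformly in $t$ and $T\in\I$. The moduli of the weights in this sum add up to one.

If $k=y'+iy$ with $y$ real and $y(0)=y'(0)=0$, we apply the same operation to $y$. Then $y_S(0)=y_S'(0)=0$ and $y_S'+iy_S=k_S+O(1/S)$. This gives the following lemma.

\begin{lemma}\label{Lreal}
Let $T_0>0$, let $k$ be band limited with $k(0)=0$, and suppose that $|M_Tk(t)-e^{it}|\le\eps$ for all $t\in\rbb$ and $T\in\I$. Then $\E_a\le\eps$. If also $k=y'+iy$ with $y$ real, then $\E_o\le\eps$.
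\end{lemma}

\noindent{\bf Single Mode Observers}

First suppose that the averaging time is exactly $T=2\pi/\Omega$. Since $\Omega>1$, we can set $c=1/\phi(T)$ and
\[
y(t)=\im(ce^{it})-(\im c)\cos\Omega t-\frac{\re c}{\Omega}\sin\Omega t .
\]
Then (\ref{real1}) consists of one mode of frequency $\Omega$. The average $M_T$ removes all terms of this frequency, including those containing $x_o(0)$, and maps $ce^{it}$ to $e^{it}$.

\begin{lemma}\label{Lexact}
For every $\Omega>1$ there is a single mode output coupled observer of bandwidth $\Omega$ such that $M_Tz_o(t)=z_p(t)$ for $T=2\pi/\Omega$ and all $t\ge T$.
\end{lemma}

We now return to $\eta>0$ and optimize the observer (\ref{petersen}). It has $w(t)=\lambda^{-1}\sin\lambda t$, where $\lambda=\sqrt{2\mu+1}\in(1,\Omega]$. By (\ref{split}), its error for a given $T$ is at most
\begin{equation}\label{sup}
T/2+|\phi(\lambda T)|\le T/2+2/(\lambda T).
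\end{equation}
Take $\lambda=\Omega$. Then one choice of $T_0$ gives an error no larger than (\ref{mm2}). The choice $T_0=2\pi/\Omega$ gives at most $\eta/(1-\eta)+O(1/\Omega)$, which is $(1+o(1))\eta$ if $\kappa_0<\infty$.

Conversely, consider any sequence of these observers with $\eps\to0$. The coefficients of $e^{it}$ and $e^{i\lambda t}$ in (\ref{split}) show that $|\phi(T)-1|\le\eps$ and $|\phi(\lambda T)|\le2\eps$. Hence $T\to0$ and $\lambda\to\infty$. The real part of (\ref{split}) is a sum of two sinusoids, and the fast one has a maximum within $\pi/\lambda$ of a maximum of the slow one. Therefore
\[
\eps\ge(1-o(1))\frac T2+\frac{2|\sin(\lambda T/2)|}{\lambda T},\quad T\in\I .
\]

Let $u=\lambda\delta$. If $u\to\infty$, then $|\sin(\lambda T/2)|=1$ at points within $o(\delta)$ of both ends of $\I$. So $\eps$ is asymptotically at least (\ref{mm2}).

If $u$ is bounded, note that $\lambda T/2$ ranges over an interval of length $u$. The last term above is therefore at least $\eta\sigma(u/2)/(1+\eta)$ for some $T\in\I$. This forces $\eta\to0$. As $T_0\ge u\eta/\kappa$,
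\[
\eps/\eta\ge(1-o(1))\big(u/(2\kappa)+\sigma(u/2)\big).
\]
The last factor is at least $2/\sqrt\kappa$ for $u\ge\pi$. It is concave on $[0,\pi]$ and equals one at $u=0$. Hence it is always at least $\min\{1,2/\sqrt\kappa\}$, and we obtain the following lemma.

\begin{lemma}\label{Lsingle}
Under (\ref{regime}),
\[
\E_s\sim\min\Big\{\eta,\ \frac2{\sqrt{(1-\eta^2)\Omega}}\Big\}.
\]
\end{lemma}

\noindent{\bf Multimode Output Coupled Observers}

We now attain the bound in Lemma \ref{Llow}. The case $\kappa_0=0$ is covered by Lemma \ref{Lsingle}.

\emph{The case $\kappa_0=\infty$.}
We shorten the transient so that it cannot meet both ends of the window at once. For $\Omega\ell\to\infty$, define
\begin{equation}\label{pulse}
w_\ell(t)=\chi(t/\ell)\frac{\sin\Omega_\ell t}{\Omega_\ell},\quad\Omega_\ell=\Omega-\frac{3\pi}\ell .
\end{equation}
This function is band limited, with $w_\ell(0)=0$ and $w_\ell'(0)=1$. Take $w=w_\ell$ with $\ell=\Omega^{-3/4}$, and let $T_0$ be the minimizer in (\ref{mm1}). Then $T$ is of order $\Omega^{-1/2}$, $\ell=o(T)$, and (\ref{split}) becomes
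\[
M_Tk-e^{it}=-\tfrac{iT}2e^{it}-D_Tw+O(1/\Omega).
\]
At least one of $|t|$ and $|t-T|$ is at least $T/2$, so $|D_Tw|\le(1+o(1))/(\Omega T)$. If $|t|>2T$, then $D_Tw=o(\Omega^{-1/2})$. If $|t|\le2T$, the first term is $-iT/2+o(T)$, while the second is real. In both cases,
\[
|M_Tk-e^{it}|^2\le(1+o(1))\Big(\frac{T^2}4+\frac1{\Omega^2T^2}\Big).
\]
By (\ref{mm1}) and Lemmas \ref{LPhi} and \ref{Lreal}, $\E_o\le(1+o(1))\Gamma$.

\emph{The case $0<\kappa_0<\infty$.}
Here the pulse is followed by weaker copies at multiples of $T_0$, which partly cancel each other in $D_Tw$. A nearly triangular wave between the pulses cancels part of the delay.

Fix $u>0$ and put
\[
T_0=\frac{u}{\eta\Omega}=\frac{u\eta}{\kappa},\quad r=\cos(\min\{u,\pi/2\}).
\]
With $0^0=1$, the pulse heights are described by
\[
G(\theta)=\sum_{n\in\mathbb Z}r^{|n|}\chi(\theta-n).
\]
We have $G(0)=1$. For $|\psi|\le u$ and every $n$,
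\[
|r^{|n|}-r^{|n-1|}e^{i\psi}|\le|1-re^{i\psi}|\le\sqrt{1-r^2}=u\sigma(u).
\]
Since $\sum_n\chi(\theta-n)=1$, it follows that
\begin{equation}\label{echo}
|G(\theta)-G(\theta-1)e^{i\psi}|\le u\sigma(u),\quad|\psi|\le u .
\end{equation}

Next fix a positive integer $j$. Let $U(\theta)=\cos^{2j}\pi\theta$, and let $Q$ be the $j$th Fej\'er mean of the square wave ${\rm sgn}(\sin2\pi\theta)$. Then $Q$ is odd and $|Q|\le1$. Hence
\[
P(\theta)=-\int_0^\theta(1-U(x))Q(x)dx
\]
is a trigonometric polynomial of period one, with $P(0)=P'(0)=0$ and $|P'|\le1-U$. As $j\to\infty$, dominated convergence gives $P(\theta)\to-{\rm dist}(\theta,\mathbb Z)$. So the mean $\bar P$ of $P$ tends to $-1/4$.

With $\theta=t/T_0$, define
\begin{align*}
V(t)&=\frac{T_0}2+\sigma(u)T_0P(\theta)+U(\theta)G(\theta)\frac{\sin\Omega't}{\Omega'},\\
y(t)&=\sin t+\frac{T_0}2\cos t-V(t).
\end{align*}
Here $\Omega'=\Omega-O(1/T_0)$ is a multiple of $2\pi/T_0$, chosen small enough that $V$ is band limited. This is possible, with $\Omega'\sim\Omega$, because $\Omega T_0=u/\eta\to\infty$. We have $y(0)=y'(0)=0$. Since $(1+iT_0/2)\phi(T)=1+O(\eta^2)$, the function $k=y'+iy$ satisfies
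\begin{equation}\label{Verr}
M_Tk-e^{it}=-D_TV-iM_TV+O(\eta^2).
\end{equation}

Write $T=(1+\xi)T_0$ with $|\xi|\le\eta$. Since $\eta T_0=u/\Omega$, the term containing $P$ contributes at most
\[
\frac{u\sigma(u)}{\Omega}(1-U(\theta))+O(\eta/\Omega)
\]
to $|V(t)-V(t-T)|$. The last term of $V$ contributes
\[
\frac{U(\theta)}{\Omega'}\im\big[(G(\theta)-G(\theta-1)e^{i\psi})e^{i\Omega't}\big]+O(\eta/\Omega),
\]
where $\psi=-\Omega'T_0\xi$ satisfies $|\psi|\le u$. By (\ref{echo}), the sum has modulus at most $(1+o(1))u\sigma(u)/\Omega$. Hence $|D_TV|\le(1+o(1))\eta\sigma(u)$. Also,
\[
M_TV=T_0\big(\tfrac12+\sigma(u)\bar P\big)+O(\eta^2).
\]
Therefore (\ref{Verr}) and Lemma \ref{Lreal} give
\[
\limsup\frac{\E_o^2}{\eta^2}\le\sigma(u)^2+\frac{u^2}{\kappa_0^2}\big(\tfrac12+\sigma(u)\bar P\big)^2 .
\]
Letting $j\to\infty$ and taking the infimum over $u$, the right side becomes $\Phi(\kappa_0)^2$. This proves the following lemma.

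\begin{lemma}\label{Lup}
Under (\ref{regime}), $\E_o\le(1+o(1))\Gamma$.
\end{lemma}

\noindent{\bf Observers Coupled to Both Plant Signals}

Coupling to $\tilde z_p$ as well as $z_p$ removes the constraint $k=y'+iy$. Let $c=1/\phi(T_0)$. The response $k=c(e^{it}-e^{i\Omega t})$ is realized by one mode, and
\begin{equation}\label{one}
\eps\le|c|\Big(\frac{\eta T_0}2+\frac2{(1-\eta)\Omega T_0}\Big).
\end{equation}
For $T_0=2/\sqrt{\eta(1-\eta)\Omega}$, we have $T_0\to0$ and $c\to1$. The right side is then asymptotic to $2\sqrt{\eta/((1-\eta)\Omega)}$.

Suppose in addition that $\eta\to0$. We use a pulse as before, and cancel the residual phase error at the times when the pulse matters. Take $T_0=\sqrt{2/(\eta\Omega)}$, so that
\[
T_0\to0,\quad\Omega\delta\to\infty,\quad\frac1{\Omega T_0}=\frac\delta2=\sqrt{\frac\eta{2\Omega}} .
\]
Let $n=\lceil\max\{\sqrt{T_0},\sqrt\eta\}/\eta\rceil$. Then $n\to\infty$, $n\eta\to0$ and $T_0/n=o(\eta)$. Define
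\[
F(\theta)=\Big(\frac{\sin\pi n\theta}{n\sin\pi\theta}\Big)^2,\quad
Z(\theta)=\int_0^\theta\Big(F(x)-\frac1n\Big)dx .
\]
The function $F$ has mean $1/n$, takes values in $[0,1]$, equals one at the integers, and satisfies $|F'|\le2\pi n$. Thus $Z$ has period one and $|Z|\le1/n$.

With $\theta=t/T_0$, $c=1/\phi(T_0)$ and $w_\delta$ as in (\ref{pulse}), put
\[
k(t)=ce^{it}+\frac{iT_0^2}2\frac{d}{dt}\big(e^{it}Z(\theta)\big)-c_1w_\delta'(t).
\]
The choice $c_1=c+iT_0(1-1/n)/2$ gives $k(0)=0$ and $c_1\to1$. The function $k$ is eventually band limited, because $n/T_0=n\eta/\delta=o(\Omega)$. For $T=(1+\xi)T_0\in\I$,
\begin{align*}
c\phi(T)-1&=-iT_0\xi/2+o(\delta),\\
Z(\theta)-e^{-iT}Z(\theta-\xi)&=\xi F(\theta)+o(\eta).
\end{align*}
Consequently,
\[
M_Tk-e^{it}=-\frac{iT_0\xi}2(1-F(\theta))e^{it}-c_1D_Tw_\delta+o(\delta).
\]
The second term has modulus at most $(1+o(1))\delta X/2$, where
\[
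X=\chi(t/\delta)+\chi((t-T)/\delta).
\]
Since $T/\delta\to\infty$, we always have $X\le1+o(1)$. Let $\Lambda=(n\eta)^{-1/2}$. If both $|t|$ and $|t-T|$ exceed $\Lambda\delta$, then $X=o(1)$. Otherwise $\theta$ is within $(\Lambda+1)\eta=o(1/n)$ of an integer, and $F(\theta)=1-o(1)$. Thus $X\le F(\theta)+o(1)$ for all $t$, and the total error is at most $(1+o(1))\delta/2$. Using Lemma \ref{Lreal}, we obtain the following lemma.

\begin{lemma}\label{Lboth}
Under (\ref{regime}),
\[
\E_a\le(2+o(1))\sqrt{\eta/((1-\eta)\Omega)} .
\]
If also $\eta\to0$, then $\E_a\le(1+o(1))\sqrt{\eta/(2\Omega)}$.
\end{lemma}

\noindent{\bf Main Results}

Lemmas \ref{LPhi}, \ref{Llow}, \ref{Lsingle} and \ref{Lup} together prove our main theorem.

\begin{theorem}\label{T1}
Consider the plant (\ref{free}), output coupled observers of bandwidth $\Omega$ with any finite number of modes, and the tracking error (\ref{err}). If $0<\eta\le\frac12$ and $\eta\Omega\to\infty$, then
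\[
\E_o(\eta,\Omega)\sim\eta\,\Phi(\eta^2\Omega)\sqrt{\frac{1+\eta^2}{1-\eta^2}},
\]
with $\Phi$ given by (\ref{Phi}). In particular, in this limit:
\begin{enumerate}
\item If $\eta^2\Omega\to\kappa_0\le\sqrt3/4$, then $\E_o\sim\E_s\sim\eta$.
\item If $\eta^2\Omega\to\kappa_0\in(\sqrt3/4,\infty)$, then
\[
\frac{\E_s}{\E_o}\to\frac{\min\{1,2/\sqrt{\kappa_0}\}}{\Phi(\kappa_0)}>1 .
\]
\item If $\eta^2\Omega\to\infty$, as happens for fixed $\eta$, then
\[
\E_o\sim\sqrt{\frac{1+\eta^2}{(1-\eta^2)\Omega}},\quad
\frac{\E_s}{\E_o}\sim\frac2{\sqrt{1+\eta^2}} .
\]
\end{enumerate}
\end{theorem}

For arbitrary coupling, we return to Lemma \ref{Lany}. If $\Omega\delta\le\pi/2$, it gives $\eps\ge2\eta/\pi$. Otherwise it gives $\eps\ge\eta/(\Omega\delta)\ge\eta/(2\Omega\arcsin\eps)$. Under (\ref{regime}), $\sqrt{\eta/\Omega}=o(\eta)$. Combining these facts with Lemma \ref{Lboth} gives our second theorem.

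\begin{theorem}\label{T2}
Let $0<\eta\le\frac12$ and $\Omega>1$. Every linear direct coupled observer of bandwidth $\Omega$ whose tracking error (\ref{err}) is less than one satisfies
\begin{equation}\label{nonasy}
\eps\ge\frac{2\eta}\pi\quad\mbox{or}\quad\eps\arcsin\eps\ge\frac\eta{2\Omega} .
\end{equation}
If $\eta\Omega\to\infty$, then
\[
\frac1{\sqrt2}-o(1)\le\E_a\sqrt{\frac\Omega\eta}\le\frac2{\sqrt{1-\eta}}+o(1).
\]
If also $\eta\to0$, then $\E_a\sim\sqrt{\eta/(2\Omega)}$. The upper bounds are achieved by observers with $R_o>0$ which do not disturb $z_p$.
\end{theorem}

Thus the exact tracking in Lemma \ref{Lexact} does not survive any positive tolerance. For a fixed tolerance, an error $\eps$ requires a bandwidth of order $\eps^{-2}$, whatever the linear coupling and the number of modes.

\section{Illustrative Example}

The numbers in this section are evaluations of the formulas above. For $\Omega=2$, the observer of Lemma \ref{Lexact} is
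\[
R_o=I,\quad\beta=[0\ \ 3\pi/4]^T,\quad C_o=[1\ 0],\quad T=\pi .
\]
Here $y(t)=\frac\pi2(\cos t-\cos2t)$, and one checks directly that $M_\pi y(t)=\sin t$.

Now take the largest gain simulated in \cite{P17}, namely $\mu=50000$, so that $\Omega\approx316.2$. With the averaging time $T_0=0.1$ used there and $\eta=0.1$, (\ref{sup}) gives $\eps\le0.116$. The single mode observer in (\ref{one}), with $T_0=0.375$, gives $\eps\le0.038$. By (\ref{nonasy}), no observer of this bandwidth has $\eps<0.0125$.

The following table shows the transition in Theorem \ref{T1}. It lists the limiting values when $\eta\to0$ with $\kappa$ fixed.
\begin{center}
\begin{tabular}{c|cccc}
$\kappa$&$\le\sqrt3/4$&$1$&$4$&$16$\\\hline
$\E_s/\eta$&$1$&$1$&$1$&$0.5$\\
$\E_o/\eta$&$1$&$0.832$&$0.457$&$0.239$\\
$\E_s/\E_o$&$1$&$1.20$&$2.19$&$2.09$
\end{tabular}
\end{center}

For a small fixed tolerance, part of the improvement is available with two modes. Take
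\[
w(t)=\frac{\cos t\,\sin((\Omega-1)t)}{\Omega-1},
\]
which has frequencies $\Omega$ and $\Omega-2$. Let $T$ be of order $\Omega^{-1/2}$, and put $p=T/2$ and $q=1/(\Omega T)$. Up to $O(1/\Omega)$, the real part of (\ref{split}) is bounded by $p|\sin t|+2q|\cos t|$ and the imaginary part by $p|\cos t|$. The error is therefore at most $q+\sqrt{p^2+q^2}+O(1/\Omega)$. Near $T=1.86\,\Omega^{-1/2}$ this is about $1.61\,\Omega^{-1/2}$. For small $\eta$, the corresponding constants are about $2$ for the observer (\ref{petersen}) and about $1$ for the optimal output coupled observer.

\section{Conclusions}

We have found the asymptotically least moving average error of output coupled linear observers for the oscillatory plant of \cite{P17}, when the averaging time has a relative tolerance much larger than $\omega_p/\Omega$. The single mode observer of \cite{P17}, suitably tuned, is asymptotically optimal up to the tolerance $\frac12 3^{1/4}\sqrt{\omega_p/\Omega}$. For a fixed tolerance it is asymptotically within a factor of two of optimal. General linear couplings without exponential instability reduce the constant but retain the square root law.

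Our optimal constructions place no limit on the number of modes or the coupling strength. We have not determined the best constant for a prescribed number of modes, for general coupling at a fixed tolerance, or for tolerances of order $\omega_p/\Omega$ and below. The lower bounds concern the rectangular window and do not cover smoother windows or damped observers.

\end{document}
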